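# A Sharp Threshold for Convergence of Learning with Weight Noise and Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Su and Sum stated that gradient descent with weight decay, additive and multiplicative weight noise, and biased Langevin noise converges with probability one if the loss is smooth, bounded and Lipschitz and the noise is small. We show that this is false in general, and we find the exact condition that guarantees convergence. Let $\lambda$ be the decay constant, and let $S_A>0$ and $0<S_M\le 1/2$ be the variances of the two weight noises. In every dimension $n\ge2$, the weights converge with probability one for all bounded $K$-Lipschitz losses and all biases if and only if $8\lambda^2S_A\ge\pi K^2$. At or above this threshold, neither smoothness of the loss nor square-summable steps are needed. Below it, there is a smooth loss for which convergence fails with probability one. For a fixed loss and small noise, we prove convergence under a rank condition, and we show that it can fail for a two-layer linear network.**

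***Keywords*— additive noise, multiplicative noise, Langevin noise, convergence, limit cycle**

## 1. INTRODUCTION

Weight noise has long been injected during training to improve fault tolerance and generalization [12]. For additive noise, the mean update is the gradient of a smoothed loss [1, 13]. For multiplicative noise, Ho, Leung and Sum studied objective functions and convergence for RBF networks and multilayer perceptrons [6, 7, 18]. They found that the algorithm need not minimize the expected loss [7, 19].

Su and Sum [17] treated a general loss with both weight noises and biased Langevin noise. Their Theorem 2 asserts that the gradient of a certain objective function tends to zero with probability one. That function is defined by a line integral, which in general depends on the path. General results on stochastic gradient descent do not close this gap. Theorems of Łojasiewicz type [5, 20] require a drift that is aligned with a gradient. Theorems on biased gradients [21] give convergence only to a neighborhood of the critical set.

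In this paper, we show that for $0<S_M\le1/2$ convergence is guaranteed exactly when
$$8\lambda^2S_A\ge\pi K^2. \tag{1}$$
The constant depends on neither $n$ nor $S_M$. Under (1), the weight vector itself converges, even for nonsmooth losses and for steps $t^{-a}$ with any $0<a\le1$. If the steps are not square-summable, the limit is a strict local minimum of an objective function. If (1) fails, there may be no objective function at all.

The new ingredients are a sharp bound on the Jacobian of the exact mean update and a matching Hopf-type construction. The passage from such a bound to convergence rests on the area-contraction theory of Smith [16] and Li and Muldowney [10, 11], and on Benaïm's limit set theorem [3].

Section 2 describes the model. Section 3 treats the objective function, convergence, non-convergence and small noise. Section 4 concludes.

## 2. MODEL

Let $n\ge2$, $\lambda>0$, $\alpha\in\mathbb R$ and $e=(1,\dots,1)^T$. Starting from any $x(0)\in\mathbb R^n$, the algorithm of [17] is
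$$
\begin{aligned}
x(t+1)&=x(t)-\mu_t\big(\nabla F(\tilde x(t))+\lambda\tilde x(t)+\alpha e+b_L(t)\big),\\
\tilde x(t)&=x(t)+b_A(t)+b_M(t)\otimes x(t),
\end{aligned}\tag{2}
$$
where $\otimes$ is the elementwise product. We assume the following throughout.

- $F$ is bounded and $K$-Lipschitz, with $K>0$. Its gradient exists almost everywhere, which suffices because $\tilde x(t)$ has a density.
- The vectors $b_A(t),b_M(t),b_L(t)$, $t\ge0$, are independent centered Gaussians with covariances $S_AI,S_MI,S_LI$, where $S_A,S_M,S_L>0$.
- The steps $\mu_t>0$ are deterministic, $\sum_t\mu_t=\infty$, and $\sum_t\exp(-c/\mu_t)<\infty$ for every $c>0$.

The step condition is taken from [3]. It includes every sequence allowed in [17].

Put $\sigma_j(x)^2=S_A+S_Mx_j^2$, and let $z$ be a standard Gaussian vector. The exact mean update is $-\mu_th(x(t))$, where
$$h(x)=g_F(x)+\lambda x+\alpha e,\qquad g_F(x)=E\,\nabla F(x+\sigma(x)\otimes z).$$
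Thus $x(t+1)=x(t)-\mu_t(h(x(t))+\xi_t)$. Given the past $\mathcal F_t$, the vector $\xi_t$ is centered and has covariance at least $S_LI$. It is the sum of a bounded centered vector and a Gaussian vector, so
$$E[\exp(r\xi_{t,i})\mid\mathcal F_t]\le\exp\big(Cr^2(1+\|x(t)\|)^2\big),\qquad r\in\mathbb R. \tag{3}$$

Let $\phi_s$ be the flow of $\dot x=-h(x)$, which exists by Lemma 2 below. Since $\|g_F\|\le K$,
$$\|\phi_s(x)\|\le \exp(-\lambda s)\|x\|+R\quad(s\ge0),\qquad R=(K+|\alpha|\sqrt n)/\lambda. \tag{4}$$
An *objective function* is a continuous function that strictly decreases along every nonconstant orbit of $\phi$. In particular, if $h=\nabla V$, then $V$ is an objective function.

## 3. EFFECT OF NOISE

Define
$$S_*=\begin{cases}S_A,&S_M\le1/2,\\ 8S_AS_M/(1+2S_M)^2,&S_M>1/2.\end{cases}$$
Our sufficient condition, which equals (1) when $S_M\le1/2$, is
$$8\lambda^2S_*\ge\pi K^2. \tag{5}$$

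### 3.1. Objective Function

We begin with a moment inequality. For elements of a single Wiener chaos it is proved in [22]. Here the first two chaoses are mixed, so we give a proof. The contour used is the "spine" of Kwaśnicki [9].

**Lemma 1** *If $Q=\sum_j\big(a_jz_j+b_j(z_j^2-1)\big)$ is a finite sum with real coefficients and independent standard Gaussians $z_j$, then $E|Q|\le\sqrt{2/\pi}\,(EQ^2)^{1/2}$.*

**Proof:** By adding two arbitrarily small independent terms, we may assume that the $b_j$ take both signs. Normalize so that $EQ^2=1$. Gaussian integration gives $E\exp(itQ)=\exp\Lambda(it)$, where
$$\Lambda(\zeta)=\frac{\zeta^2}2\int\frac{\nu(d\tau)}{1-\tau\zeta},\qquad \nu=\sum_j\big(a_j^2\delta_{2b_j}+|\tau|\mathbf 1_{I_j}(\tau)\,d\tau\big),$$
and $I_j$ is the interval between $0$ and $2b_j$. The measure $\nu$ has mass one. The function $\Lambda$ is holomorphic near $0$ and in the upper half-plane.

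*Step 1: the contour.* For $\zeta=r\exp(i\theta)$ with $0<\theta<\pi$, put $c=\cos\theta$. Then $\operatorname{Im}\Lambda=\frac12r^2\sin\theta\,G(r,c)$, where
$$G(r,c)=\int\frac{2c-\tau r}{1-2\tau rc+\tau^2r^2}\,\nu(d\tau),\qquad \partial_cG=\int\frac{2\,\nu(d\tau)}{(1-2\tau rc+\tau^2r^2)^2}>0 .$$

Let $T=\max_j2b_j>0$. If $rT<2$, then $G>0$ for $c$ near $1$. If $rT\ge2$, the integrand is at least $-6$ for $c\ge3/4$, and it tends to $(2-\tau r)/(1-\tau r)^2$ as $c\to1$. Since $\nu\ge\tau\,d\tau$ near $1/r$, Fatou's lemma gives $G\to+\infty$. Symmetrically, $G<0$ for $c$ near $-1$.

Hence $\Lambda$ is real at exactly one point $\zeta(r)=r\exp(i\theta(r))$ of each open upper semicircle. By the implicit function theorem, $\theta(r)$ is smooth for $r\ge0$, with $\theta(0)=\pi/2$.

Since $\partial_cG>0$, we have $\Lambda'(\zeta(r))\ne0$ for $r>0$. So $\Lambda(\zeta(r))$ is strictly monotone in $r$, and it is asymptotic to $-r^2/2$ at $0$. We may therefore write $\Lambda(\zeta(r))=-w(r)^2/2$, with $w$ increasing from $0$.

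*Step 2: deformation.* The Fourier formula for the first absolute moment gives
$$E|Q|=\frac2\pi\int_0^\infty\frac{1-E\cos tQ}{t^2}\,dt=\frac2\pi\lim_{r\to\infty}\operatorname{Im}\int_0^{ir}\frac{\exp\Lambda(\zeta)-1}{\zeta^2}\,d\zeta .$$
We have $\operatorname{Im}(\Lambda/\zeta)>0$, so $\Lambda$ has an argument in $(\theta,\theta+\pi)$. Together with the sign of $G$, this gives $\operatorname{Re}\Lambda\le0$ on the circular arc from $ir$ to $\zeta(r)$. That arc contributes $O(1/r)$, so we may integrate along the contour instead.

Put $y=\operatorname{Im}(-1/\zeta(r))=\sin\theta(r)/r$. Integration by parts, with vanishing boundary terms, yields
$$E|Q|=\frac2\pi\int\big(\exp(-w^2/2)-1\big)\,dy=\frac2\pi\int yw\exp(-w^2/2)\,dw .$$
Finally, $|1-\tau\zeta|\ge\sin\theta$ for real $\tau$. Hence $w^2\le r^2/\sin\theta$ and $yw\le1$. The last expression is therefore at most $\sqrt{2/\pi}$. **Q.E.D.**

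**Lemma 2** *The field $h$ is real analytic and globally Lipschitz. For every $x$ and every orthogonal projection $P$ of rank two,*
$$\operatorname{tr}\big(P\,Dh(x)\big)>2\lambda-K\sqrt{\pi/(2S_*)}. \tag{6}$$

**Proof:** The density of $\tilde x=x+\sigma(x)\otimes z$ extends holomorphically in $x$ near each real point, with an integrable Gaussian majorant. Hence $g_F$ is analytic. Differentiating the density gives
$$Dg_F(x)=E[\nabla F(\tilde x)\,\ell^T],\qquad \ell_j=\frac{z_j}{\sigma_j}+\frac{S_Mx_j}{\sigma_j^2}(z_j^2-1).$$
The $\ell_j$ are independent and centered. With $u_j=S_Mx_j^2/\sigma_j^2\in[0,1)$,
$$E\ell_j^2=(1-u_j)(1+2S_Mu_j)/S_A\le1/S_* .$$
In particular, $Dg_F$ is bounded.

Let $v$ be uniform on the unit circle in the range of $P$. Then $\|P\ell\|=\frac\pi2E_v|v^T\ell|$. Applying Lemma 1 to each $v^T\ell$ gives
$$\operatorname{tr}(P\,Dg_F)=E[\nabla F(\tilde x)^TP\ell]\ge-KE\|P\ell\|\ge-K\sqrt{\pi/(2S_*)} .$$

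It remains to show that the first inequality is strict. Equality would force $\nabla F=-KP\ell/\|P\ell\|$ almost everywhere, with $\ell$ regarded as a function of $\tilde x$. Choose a coordinate vector $e_j$ with $Pe_j\ne0$. As $\tilde x_j\to+\infty$ with the other coordinates fixed, $\ell_j$ tends to $+\infty$ or to $-\infty$. Along almost every such line, $\partial_jF$ then has the nonzero essential limit $\mp K\|Pe_j\|$. This contradicts the boundedness of $F$. **Q.E.D.**

Under (5), Lemma 2 says that the two smallest eigenvalues of $(Dh+Dh^T)/2$ have a positive sum. By Ky Fan's inequality, any two eigenvalues of $Dh$ have a sum with positive real part. Thus each zero $p$ of $h$ satisfies the following alternative.

**(A)** *Either $Dh(p)$ is hyperbolic, or $0$ is a simple eigenvalue and all other eigenvalues have positive real part.*

We use two known facts about a $C^1$ flow on $\mathbb R^n$ with a compact absorbing ball.

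**(F1)** [10, 11, 16] Suppose that the two largest eigenvalues of the symmetrized Jacobian have a negative sum everywhere. Then no rectifiable simple closed curve is invariant, and every bounded half-orbit, forward or backward, converges to an equilibrium.

**(F2)** [2] Suppose that there are finitely many equilibria, each an isolated invariant set. Suppose also that every bounded complete orbit tends to equilibria in both time directions, and that there is no homoclinic or heteroclinic cycle. Then some continuous $V_0$ is nonincreasing along orbits and is constant along no nonconstant forward orbit.

**Theorem 1** *If (5) holds, then $h$ has finitely many zeros and an objective function exists.*

**Proof:** By (4) and (6), fact (F1) applies. At a zero, $Dh$ has rank at least $n-1$. So $n-1$ components of $h$ define an analytic arc containing all nearby zeros. On this arc, the remaining component either has an isolated zero or vanishes identically.

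The nonisolated zeros therefore form a compact one-dimensional manifold without boundary. By (F1) it is empty. The zero set is compact, and hence finite.

Next, every half-orbit converging to a zero $p$ has finite length. If $p$ is hyperbolic, the convergence is exponential. Otherwise, by (A) and the center manifold theorem [4], the half-orbit eventually lies on, or is exponentially close to, an orbit in a one-dimensional center manifold. That orbit is monotone and has finite length. The claim follows because $h$ is Lipschitz.

A shortest homoclinic or heteroclinic cycle would thus be an invariant rectifiable simple closed curve, contrary to (F1). Each zero is also an isolated invariant set, since a nonconstant complete orbit staying near it would be homoclinic. So (F2) applies, and $\int_0^\infty\exp(-s)V_0(\phi_s(x))\,ds$ is an objective function. **Q.E.D.**

### 3.2. Convergence

We first compare (2) with the flow, and then exclude unstable limits. Neither of the next two lemmas requires (5).

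Call a nonempty compact invariant set *chain transitive* if, for all $\delta,T>0$, any two of its points can be joined inside it by orbit segments of duration at least $T$, with jumps smaller than $\delta$. We use the following results of Benaïm.

**(F3)** [3, Proposition 5.3, Theorem 5.7, Proposition 6.4] Suppose that a bounded path follows the flow over time intervals of each fixed length with error tending to zero. Then its limit set is connected and chain transitive. If the flow has an objective function and finitely many equilibria, every chain transitive set is a single equilibrium.

Put $\tau_t=\sum_{i<t}\mu_i$. Choose $t_0\ge1$ such that $\mu_t\le1$ for $t\ge t_0$. Let $t_{k+1}$ be the first $t$ with $\tau_t\ge\tau_{t_k}+1$, and set
$$\varepsilon_k=\max_{t_k\le t\le t_{k+1}}\frac{\|x(t)-\phi_{\tau_t-\tau_{t_k}}(x(t_k))\|}{1+\|x(t_k)\|}.$$

**Lemma 3** *For each $\delta>0$, the probabilities $\Pr(\varepsilon_k>\delta\mid\mathcal F_{t_k})$ are bounded by a summable deterministic sequence. With probability one, $\varepsilon_k\to0$, the sequence $x(t)$ is bounded, and its limit set $\mathcal L$ is connected and chain transitive.*

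**Proof:** We may take $\delta\le1$. Put $\rho=1+\|x(t_k)\|$ and $m_k=\max_{t_k\le t<t_{k+1}}\mu_t$. Stop at the first time in the window at which the error exceeds $\delta\rho$. Before that time, $1+\|x(t)\|\le C\rho$ by (4).

The squared steps in the window sum to at most $2m_k$. By (3) and the exponential maximal inequality, the stopped partial sums of $\mu_t\xi_t$ all have norm at most $\eta\rho$, except with conditional probability at most $2n\exp(-c\eta^2/m_k)$.

Outside this exceptional event, the discrete Gronwall inequality bounds the error by $C'(\eta+m_k)\rho$, up to and including the stopping time. For small $\eta$ and large $k$, this is less than $\delta\rho$. The step condition now gives the first assertion, and the Borel–Cantelli lemma gives $\varepsilon_k\to0$.

By (4),
$$\|x(t_{k+1})\|\le(\exp(-\lambda)+\varepsilon_k)\|x(t_k)\|+R+\varepsilon_k .$$
So $x(t)$ is bounded, and (F3) applies. **Q.E.D.**

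**Lemma 4** *Let $p$ be an isolated zero of $h$ that is not asymptotically stable. Then $\Pr(x(t)\to p)=0$ in each of the following cases:*

*(a) $Dh(p)$ is hyperbolic;*

*(b) $p$ satisfies (A) and $\sum_t\mu_t^2=\infty$.*

**Proof:** Suppose first that $\sum_t\mu_t^2<\infty$, so that we are in case (a). We use Theorem 2.2.4 of Raimond and Tarrès [15], which extends [14]. For a $C^2$ field, it excludes convergence to a linearly unstable zero if, on the event of such convergence:

- the conditional variance of the unstable part of $\xi_t$ is bounded below;
- a conditional moment of $\xi_t$ of order greater than two is bounded;
- $\sum_{i>t}\mu_i^2\|\xi_i\|^2=o\big((\sum_{i>t}\mu_i^2)^{1/2}\big)$.

The first two conditions follow from $S_L>0$ and (3). On the same event, (3) gives $\sum_i\mu_i^2\|\xi_i\|^4<\infty$ almost surely. The third condition follows by the Cauchy–Schwarz inequality.

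Now suppose that $\sum_t\mu_t^2=\infty$. When $x(t)$ is near $p$, the conditional second moment matrix of $h(x(t))+\xi_t$ lies in a set $\mathcal M=\{M:S_LI\preceq M\preceq CI\}$. It suffices to find a $C^3$ function $\psi$ such that
$$\dot\psi:=-\nabla\psi^Th\ge0\ \text{ near }p,\qquad \operatorname{tr}(\nabla^2\psi(p)M)>0\ \text{ for all }M\in\mathcal M. \tag{7}$$
Indeed, extend $\psi$ with compact support. By Taylor's formula,
$$E[\psi(x(t+1))-\psi(x(t))\mid\mathcal F_t]\ge c\mu_t^2$$
whenever $t$ is large and $x(t)$ is in a small fixed neighborhood of $p$. Sum from any large time up to the exit time. Since $\psi$ is bounded, the probability of never exiting is zero.

If $p$ is hyperbolic, choose smooth coordinates $(u,w)$ in which the stable manifold is $\{u=0\}$. After a linear change of $u$, the norm $\|u\|$ is nondecreasing along orbits near $p$. Then $\psi=\|u\|^2$ satisfies (7).

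Otherwise, the Łojasiewicz inequality gives $\|h(x)\|\ge c\|x-p\|^m$ near $p$ for some integer $m$. Take a center manifold of class $C^{m+4}$ and coordinates $(u,w)\in\mathbb R\times\mathbb R^{n-1}$ in which it is $\{w=0\}$. We can arrange that
$$\dot u=f(u)+b(u)^Tw+O(\|w\|^2),\qquad \dot w=B(u)w+O(\|w\|^2),$$
where $B(0)+B(0)^T\prec0$ and $f(u)=au^k+O(u^{k+1})$, with $a\ne0$ and $2\le k\le m$.

Replacing $u$ by $u+q(u)^Tw$ changes $b$ into $b+B^Tq+fq'-f'q$. Since $B(0)$ is invertible and $k\ge2$, we can choose a polynomial $q$, order by order, that makes this expression $O(u^k)$. Then, for some $\gamma>0$,
$$\dot u=(a+o(1))u^k+O(\|w\|^2),\qquad \tfrac{d}{ds}\|w\|^2\le-\gamma\|w\|^2 .$$
There are three cases.

- If $k$ is odd and $a<0$, then $u^2+\|w\|^2$ strictly decreases. So $p$ is asymptotically stable, which was excluded.
- If $k$ is odd and $a>0$, then $\psi=u^2-\eta\|w\|^2$ satisfies (7) for small $\eta>0$.
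- If $k$ is even, change the sign of $u$ if necessary so that $a>0$. Then $v=u-C_1\|w\|^2$ has $\dot v\ge0$ for large $C_1$. Since $\nabla v(p)\ne0$, the function $\psi=\exp(C_2v)$ satisfies (7) for large $C_2$. **Q.E.D.**

**Theorem 2 (Convergence)** *Assume (5). With probability one, $x(t)$ converges to a zero $x_\infty$ of $h$.*

*If $\sum_t\mu_t^2=\infty$, then with probability one $x_\infty$ is asymptotically stable and is a strict local minimum of every objective function. If $\sum_t\mu_t^2<\infty$, the same holds almost surely on the event $\det Dh(x_\infty)\ne0$.*

**Proof:** Convergence follows from Theorem 1, Lemma 3 and (F3). Stability follows by applying (A) and Lemma 4 to each of the finitely many zeros. Every other point near an asymptotically stable zero flows to that zero, so an objective function is strictly larger there. **Q.E.D.**

Condition (5) does not force a unique equilibrium. Suppose that $S_M\le1/2$, $\alpha=0$ and $\pi/8\le\lambda^2S_A/K^2<2/\pi$. For $F(x)=-K\min(|x_1|,r)$ with $r$ large, $h(0)=0$ and $\partial_1h_1(0)<0$. Hence $h$ has at least three zeros.

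### 3.3. Non-convergence

We now show that the constant in (1) is optimal. The reason is that multiplicative noise lets us prescribe the local Taylor coefficients of the mean update, including its rotational part.

**Lemma 5** *Let $n=2$ and let $p$ satisfy $p_1p_2\ne0$. Every polynomial vector field of degree at most two is the second-order Taylor polynomial at $p$ of $g_f$ for some $f\in C_c^\infty(\mathbb R^2)$.*

**Proof:** Otherwise, a nontrivial linear combination of the functionals $\partial^\beta(g_f)_i(p)$, with $|\beta|\le2$ and $i=1,2$, vanishes on $C_c^\infty$. By truncation and dominated convergence, it also vanishes on $f(y)=\exp(k^Ty)$ for all $k\in\mathbb R^2$. For this $f$,
$$(g_f)_i(x)=k_i\prod_{j=1}^2\exp\big(k_jx_j+\tfrac12k_j^2(S_A+S_Mx_j^2)\big).$$
After division by a common positive factor, $\partial^\beta(g_f)_i(p)$ is a polynomial in $k$ with leading term
$$k_i\,(S_Mp_1k_1^2)^{\beta_1}(S_Mp_2k_2^2)^{\beta_2}.$$
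These monomials are distinct for distinct pairs $(i,\beta)$. So the polynomials are linearly independent, a contradiction. **Q.E.D.**

**Theorem 3 (Non-convergence)** *Let $n\ge2$, $S_M>0$ and $8\lambda^2S_A<\pi K^2$. For every sufficiently small $\alpha>0$, there is a bounded, smooth, $K$-Lipschitz $F$ for which no objective function exists. For this $F$, every initial point and every admissible step sequence, with probability one $x(t)$ does not converge and $\liminf_t\|h(x(t))\|>0$.*

**Proof:** We first take $n=2$. Put $p=-(\alpha/\lambda)e$ and $W(y)=y^Th(p+y)$. Note that $W(y)\ge\lambda\|y\|^2-K\|y\|$. Call $(F,\alpha)$ *balanced* if:

- $F$ is bounded and smooth, with Lipschitz constant less than $K$;
- the third-order Taylor polynomial of $W$ at $0$ vanishes;
- $W(y)\ge c\|y\|^4$ on the disc $\|y\|\le K/\lambda$, for some $c>0$.

By Taylor's formula, the third property survives any change of $W$ that is small in $C^4$ on this disc and preserves the second property.

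*Step 1: a balanced pair with $\alpha=0$.* Let
$$F_0(y)=\kappa\sqrt{2/\pi}\int_\delta^{1/\delta}r^{-2}\exp(-r^2\|y\|^2/2)\,dr .$$
This function is bounded, smooth and $\kappa$-Lipschitz. With $d_j=1+r^2\sigma_j(x)^2$, Gaussian integration gives $h_i(x)=x_i(\lambda-\kappa m_i(x))$, where
$$m_i(x)=\sqrt{2/\pi}\int_\delta^{1/\delta}\frac1{d_i\sqrt{d_1d_2}}\exp\Big(-\frac{r^2}2\sum_j\frac{x_j^2}{d_j}\Big)dr .$$
As $\delta\to0$, the common value $m_0=m_1(0)=m_2(0)$ tends to
$$\sqrt{2/\pi}\int_0^\infty(1+r^2S_A)^{-2}\,dr=\sqrt{\pi/(8S_A)}>\lambda/K .$$
Fix $\delta$ so small that $\kappa:=\lambda/m_0<K$. Since $d_j=1+r^2S_A+r^2S_Mx_j^2$, we have $m_i(x)\le m_0-c\min(\|x\|^2,1)$. Also $h$ is odd and $Dh(0)=0$. Hence $(F_0,0)$ is balanced.

*Step 2: small $\alpha>0$.* For a monomial $f(y)=y^\beta$ with $1\le|\beta|\le3$, the polynomial $y^Tg_f(y)$ is a positive multiple of $y^\beta$ plus terms of lower degree. These nine polynomials form a basis of the polynomials of degree at most three that vanish at $0$.

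Truncating the monomials far away gives $f_1,\dots,f_9\in C_c^\infty$ for which the third-order Taylor polynomials of $y^Tg_{f_l}(p+y)$ form such a basis at $p=0$. By continuity, they still do so for small $p$, with a uniformly bounded inverse matrix.

As $\alpha\to0$, the third-order Taylor polynomial of $W$ for $(F_0,\alpha)$ tends to zero. We can therefore cancel it by adding $\sum_lc_lf_l$ to $F_0$, with $c_l\to0$. This gives a balanced pair for every small $\alpha>0$. Fix one.

*Step 3: rotation and repulsion.* For a balanced pair, $p$ is the only zero of $h$, and $Dh(p)=\omega J$, where $J$ is the rotation through $\pi/2$. By Lemma 5, there are $f,\bar f\in C_c^\infty$ with
$$g_f(p+y)=Jy+O(\|y\|^3),\qquad g_{\bar f}(p+y)=-y+O(\|y\|^3).$$
Adding a suitable small multiple of $f$ keeps the pair balanced and makes $\omega\ne0$. Then $\|h(p+y)\|\ge c\|y\|$ for all $y$.

Now add $\epsilon\bar f$, and note that $\|g_{\bar f}(p+y)\|\le C\|y\|$. For small $\epsilon>0$, the resulting $F$ is $K$-Lipschitz, $p$ is still the only zero, and $Dh(p)=\omega J-\epsilon I$. So $p$ is a hyperbolic source of the flow.

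*Step 4: the iterates.* By Lemma 4(a), $\mathcal L\ne\{p\}$ with probability one. A chain with sufficiently small jumps cannot reach a source from another point, so $p\notin\mathcal L$. Thus $\mathcal L$ is a compact invariant set containing no zero of $h$.

For $n>2$, let $F$ depend only on the first two coordinates. These coordinates follow the planar algorithm, so again $\mathcal L$ contains no zero.

It follows that $\mathcal L$ is not a single point and that $\liminf_t\|h(x(t))\|>0$. An objective function would attain its minimum over $\mathcal L$ and then decrease further along an orbit in $\mathcal L$, which is impossible. **Q.E.D.**

Theorems 1–3 give the main result.

**Corollary (Sharp threshold)** *Fix $n\ge2$, positive $K,\lambda,S_A,S_L$, a variance $0<S_M\le1/2$, an initial point and an admissible step sequence. The following are equivalent.*

1. *$8\lambda^2S_A\ge\pi K^2$.*
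2. *For all $\alpha>0$ and all bounded $K$-Lipschitz $F$, an objective function exists.*
3. *For all such $\alpha$ and $F$, $h(x(t))\to0$ with probability one.*
4. *For all such $\alpha$ and $F$, $x(t)$ converges with probability one.*

*The equivalence also holds if only smooth $F$ are allowed.*

### 3.4. Small Noise

The loss in Theorem 3 depends on the noise. We now fix the loss and let the noise be small. Put $U(x)=F(x)+\frac\lambda2\|x\|^2+\alpha e^Tx$ and $\epsilon=S_A+S_M$. For $F\in C_c^\infty$, Taylor's formula gives, uniformly on compact sets,
$$h=\hat h+O(\epsilon^2),\qquad \hat h=\nabla U+\tfrac12\sum_j(S_A+S_Mx_j^2)\,\nabla\partial_j^2U. \tag{8}$$
The field $\hat h$ is the one denoted by $\nabla V_\otimes$ in [17].

**Theorem 4** *(a) Let $F$ be $C^2$ with bounded Hessian. Suppose that $U$ has finitely many critical points, each with a Hessian of rank at least $n-1$. Then, for all sufficiently small $\epsilon$, $x(t)$ converges with probability one to a zero of $h$.*

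*(b) For every $\lambda>0$ and every $\alpha$, there are $F\in C_c^\infty(\mathbb R^8)$ and $c_0>0$ with the following property. Whenever $\epsilon^2\le c_0S_M$, with positive probability $x(t)$ does not converge and both $\|h(x(t))\|$ and $\|\hat h(x(t))\|$ have positive lower limits.*

**Proof of (a):** As $\epsilon\to0$, $h\to\nabla U$ in $C^1$ on compact sets. All chain transitive sets lie in the ball of radius $R$. A Hausdorff limit of such sets as $\epsilon\to0$ is chain transitive for $-\nabla U$, as one sees by using chains with durations in $[T,2T]$. By (F3), this limit is a single critical point. So for small $\epsilon$, the set $\mathcal L$ lies in a prescribed neighborhood of some critical point $p$.

Let $H=\nabla^2U(p)$, let $\Pi$ be the orthogonal projection onto $\ker H$, and let $2\gamma$ be the smallest modulus of a nonzero eigenvalue of $H$. Write $u=\Pi(x-p)$ and $w=(I-\Pi)(x-p)$. Take the neighborhood to be a box $\{\|u\|,\|w\|\le\rho\}$ containing no other critical point, on which $\|Dh-H\|\le\gamma/4$ for small $\epsilon$.

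The difference $d(s)$ of two orbits in $\mathcal L$ is bounded on $\mathbb R$ and satisfies $\|\dot d+Hd\|\le\gamma\|d\|/4$. Suppose that $\Pi d(0)=0$, and put $D=\sup_s\exp(-\gamma|s|)\|d(s)\|$. Apply variation of constants on the kernel, the positive eigenspace and the negative eigenspace of $H$, starting from $0$, $-\infty$ and $+\infty$ respectively. Each part contributes at most $D/4$, so $D=0$.

Thus $\Pi$ is injective on $\mathcal L$, and $\mathcal L$ is a point or an arc. A chain transitive flow on an arc fixes every point. It remains to exclude an arc of zeros when $\dim\ker H=1$.

For small $\epsilon$, the contraction principle solves $(I-\Pi)h=0$ uniquely in the box as an analytic graph $w=w(u)$, $|u|\le\rho$. The analytic function $\Pi h$ on this graph is nonzero at its endpoints, because $\nabla U\ne0$ on the boundary of the box. So $h$ has finitely many zeros in the box, and $\mathcal L$ is a point.

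**Proof of (b):** Let $x=(A,B)$ consist of two $2\times2$ matrices. Put
$$\Sigma=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad Q=\frac1{\sqrt5}\begin{pmatrix}2&-1\\1&2\end{pmatrix},\qquad S=\operatorname{diag}(2,\sqrt{11}),$$
and $T=S^2Q^T+\lambda Q^T\Sigma^{-1}$. A two-layer linear network with input covariance $\Sigma$ and target matrix $T$ has the squared loss $\frac12\|(BA-T)\Sigma^{1/2}\|^2$, where matrix norms are Frobenius norms.

Let $F\in C_c^\infty$ equal this loss minus $\alpha e^Tx$ on a large ball. Completing squares on that ball gives
$$U=\text{const}+\tfrac12\|(BA-S^2Q^T)\Sigma^{1/2}\|^2+\tfrac\lambda2\|AQ-B^T\|^2 .$$
Hence $U$ has a circle $x_\theta$ of local minima, given by
$$A=R_\theta SQ^T,\qquad B=SR_\theta^T,\qquad R_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$
The kernel of the Hessian there is given by $\delta A\,Q=\delta B^T$ and $\delta(BB^T)=0$. Since $B$ is invertible, this kernel is the tangent line of the circle.

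Let $a_k$ be row $k$ of $A$, and let $\beta_k$ be the squared norm of column $k$ of $B$. Put $q_k=a_k\Sigma a_k^T$ and $r_k=\sum_i\Sigma_{ii}A_{ki}^2$. The diagonal Hessian entries of $U$ are $\beta_k\Sigma_{ii}+\lambda$ for $A_{ki}$, and $q_k+\lambda$ for $B_{ik}$. On the circle, with $c=\cos2\theta$, $s=\sin2\theta$ and $\kappa=2\sqrt{11}/5$,
$$\beta_{1,2}=\tfrac{15}2\mp\tfrac72c,\qquad q_{1,2}=\tfrac{37}5\pm(3c+\kappa s),\qquad r_{1,2}=\tfrac{51}5\mp(3c+2\kappa s).$$
The trace of the Hessian is constant on the circle, so the $S_A$ term of (8) has no tangential component. With primes denoting $d/d\theta$,
$$x_\theta'^{\,T}\hat h(x_\theta)=\frac{S_M}2\sum_k(r_k\beta_k'+\beta_kq_k')=-7\kappa S_M(1+s^2). \tag{9}$$

Let $N$ be the component containing the circle of a sublevel set of $U$ slightly above $U(x_\theta)$. We choose it so that $\|\nabla U\|$ is comparable on $N$ to the distance from the circle.

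A zero $x\in N$ of $h$ or of $\hat h$ would lie within $O(\epsilon)$ of some $x_\theta$. Since $x_\theta'$ is in the kernel of the Hessian, $x_\theta'^{\,T}\nabla U(x)=O(\epsilon^2)$. Then (8) and (9) would give $7\kappa S_M\le C\epsilon^2$. The hypothesis $\epsilon^2\le c_0S_M$ implies $\epsilon\le c_0$. So for small $c_0$, neither field vanishes on $N$, and moreover $\nabla U^Th>0$ on $\partial N$.

The set $\bigcup_{1\le\tau\le2}\phi_\tau(N)$ is then a compact subset of the interior of $N$. Hence, for some $\delta>0$, the conditions $x(t_k)\in N$ and $\varepsilon_k\le\delta$ imply $x(t_{k+1})\in N$. By Lemma 3, for large $k_1$, the conditional probability given $\mathcal F_{t_{k_1}}$ that $\varepsilon_k\le\delta$ for all $k\ge k_1$ is at least $1/2$. Also $\Pr(x(t_{k_1})\in N)>0$, because $S_L>0$.

Since $\varepsilon_k\to0$, the invariant set $\mathcal L$ lies in $N$ with positive probability. On that event, it is not a point and it contains no zero of $h$ or $\hat h$. **Q.E.D.**

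Part (b) shows that Theorem 2 of [17] fails even if "small noise" is allowed to depend on $F$.

## 4. CONCLUSION

For $0<S_M\le1/2$, learning with weight noise and gradient noise converges for all bounded $K$-Lipschitz losses and all biases exactly when $8\lambda^2S_A\ge\pi K^2$. Multiplicative noise gives the mean update a rotational part. Additive noise and weight decay together prevent this rotation from producing cycles. Below the threshold, small noise guarantees convergence only under further conditions on the loss.

For $S_M>1/2$, our necessary condition (1) and sufficient condition (5) differ by the factor $(1+2S_M)^2/(8S_M)$, which is at most $9/8$ when $S_M\le1$. The exact threshold for $S_M>1/2$ is not determined here.
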